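# A Critical Lipschitz Constant for Sensor Fusion Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the Nadaraya-Watson fuser compare it with the best fusion rule that is $k$-Lipschitz in the maximum norm. We determine the accuracy of that rule for $N$ replicated sensors with independent additive errors, when the error density is regular except for one jump between positive values $q_-$ and $q_+$. There is a phase transition at $k_c=(q_++q_-)/|q_+-q_-|$. For fixed $k\ge1$, the least mean square error has order $N^{-1}$ if $k<k_c$, order $N^{-3/2}$ if $k=k_c$, and the unconstrained order $N^{-2}$ if $k>k_c$. The transition occupies a window of width $N^{-1/4}$. We find the exact asymptotic error when $k$ approaches $k_c$ from either side more slowly than $N^{-1/4}$. On the upper side it is attained by a difference of two maxima, computable in linear time.

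**Subject Terms:** Sensor fusion, Lipschitz fusion rules, information inequality, discontinuous density, order statistics.

## 1 Introduction

A fuser should not greatly amplify small disturbances of the sensor outputs. A natural requirement is that if no reading moves by more than $r$, then the fused value moves by at most $kr$. This is the smoothness hypothesis under which Rao [14] gives sample sizes for the Nadaraya-Watson fuser with Haar kernels. There the learned fuser is compared with the best rule $f^*$ of a Lipschitz class. The regression function $g$ is either assumed to belong to the class, or is accounted for by an error term $\epsilon^*$ that is not estimated. But $k$ is not among the specifications of a sensor. In this paper we ask how accurate $f^*$ is for given sensors, and how large $k$ must be for it to compete with $g$.

Let the input $X$ have a continuous density $\pi$ on $[0,1]$, and let sensor $j$ output
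$$Y^{(j)}=X+Z_j,\qquad j=1,\dots,N.$$
The errors $Z_j$ are independent of each other and of $X$. Throughout, their common density $q$ satisfies the following conditions:

(a) $q$ is positive on an open interval containing $0$, possibly unbounded, and vanishes outside it.

(b) $q$ is locally absolutely continuous away from $0$, and $\int_{z\neq0}q'^2/q<\infty$.

(c) $q$ is Lipschitz on one-sided neighborhoods of $0$, with positive limits $q_-=q(0-)$ and $q_+=q(0+)$.

Let $\mathcal F_k$ consist of all $f:\mathbb R^N\to\mathbb R$ with $|f(y)-f(z)|\le k\|y-z\|_\infty$, and put
$$I(f)=E[X-f(Y)]^2,\qquad R_N(k)=\inf_{f\in\mathcal F_k}I(f),\qquad g(Y)=E(X|Y).$$
Thus $\epsilon^*=R_N(k)-I(g)$. If $q$ has bounded support, a common change of scale places the input and outputs in $[0,1]$, as in [14], without changing $k$. Unlike [14], we treat only independent identical sensors. We study the benchmark $R_N(k)$ rather than its estimation from training data, and do not impose the conditions of [14] on the density of $Y$.

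We show that when $q_-\ne q_+$, the behavior of $R_N(k)$ changes at
$$k_c=\frac{q_++q_-}{|q_+-q_-|}.$$
For fixed $k\ge1$, its order is $N^{-1}$, $N^{-3/2}$ or $N^{-2}$ according as $k$ is below, at or above $k_c$. Theorem 3.3 gives matching bounds that are uniform in $k\ge1$. Our sharpest result, Theorem 3.2, is that
$$R_N(k)\sim\frac{(k_c^2-1)^2}{2(q_+-q_-)^2\,(k-k_c)^2N^2}\qquad\text{for } N^{-1/4}\ll k-k_c\ll1. \tag{1.1}$$

The value $k_c$ has a simple explanation. Move the readings on the two sides of the jump by a small distance $D$ in opposite directions, and rearrange the few readings near the jump. The result looks like a sample whose input has moved by $k_cD$, and a fuser with $k<k_c$ cannot follow it. Near $k_c$, the random spacings of the rearranged readings decide how well it can be followed.

We now place these results among earlier ones. Without a Lipschitz constraint, a jump can be located with square error of order $N^{-2}$ (Chernoff and Rubin [4]; Ibragimov and Has'minskii [9]). For smooth densities, linear combinations of order statistics are efficient (Chernoff, Gastwirth and Johns [3]). The closest work on constrained efficiency is that of Feng, Kao, Xu and Samworth [6]. For uniformly continuous densities, they find the least asymptotic variance of a convex M-estimator from the least concave majorant of the density-quantile function. Our Theorem 3.1 replaces the majorant by a taut string (see [5]), and covers every rule in $\mathcal F_k$ for every $k\ge1$.

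Other kinds of stability have been studied recently. These include the mean square Euclidean gradient and its trade-off with variance [7, 11], the effect of replacing observations [1, 10], and minimax risk under Wasserstein perturbations [2]. To our knowledge, the threshold $k_c$, the critical exponent $3/2$ and formula (1.1) are new.

Section 2 collects four lemmas. Section 3 contains the main results, and Section 4 works out three examples.

## 2 Preliminaries

Constants $c,C>0$ depend only on $q$ and $\pi$. Let $y_{[1]}\le\dots\le y_{[N]}$ be the sorted coordinates of $y$. Each map $y\mapsto y_{[j]}$ lies in $\mathcal F_1$.

Clipping a rule to $[0,1]$, or averaging it over permutations of the sensors, keeps it in $\mathcal F_k$ and does not increase $I$. Taking convex combinations of rules shows that $\sqrt{R_N(k)}$ is convex in $k$. Since Lipschitz functions are dense in $L^2$, $R_N(k)$ decreases to $I(g)$ as $k\to\infty$. For $k<1$, conditioning on the errors gives $R_N(k)\ge(1-k)^2\operatorname{Var}X$, so we consider only $k\ge1$.

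By reflection we assume $q_-\le q_+$. Put $a=1/q_-$ and $b=1/q_+$, so that $k_c=(a+b)/(a-b)\in(1,\infty]$. Let $F$ be the distribution function of $q$, let $u_0=F(0)$, and let $J=q\circ F^{-1}$ on $(0,1)\setminus\{u_0\}$. By (a) and (b), $J'\circ F=q'/q$, the derivative $J'$ is square integrable on each side of $u_0$, and $J(0+)=J(1-)=0$.

Let $\mathcal H$ be the Hilbert space of absolutely continuous $h$ on $[0,1]$ with $h(0)=h(1)=0$ and $\|h\|^2=\int h'^2<\infty$. For $0\le\lambda<1$ define
$$\mathcal I(\lambda)=\inf\{\|h\|^2:\ h\in\mathcal H,\ |h-J|\le\lambda J\}.$$
This is the energy of the taut string in a tube around $J$. It is positive, nonincreasing and, by weak compactness, right continuous.

Moreover, $\mathcal I(\lambda)<\infty$ exactly when $\lambda\ge1/k_c$. Indeed, continuity of $h$ at $u_0$ requires $(1-\lambda)q_+\le(1+\lambda)q_-$. Conversely, the function
$$h_0=(1+1/k_c)J\ \text{ on }(0,u_0),\qquad h_0=(1-1/k_c)J\ \text{ on }(u_0,1) \tag{2.1}$$
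has limit $2/(a+b)$ from both sides of $u_0$, and so lies in $\mathcal H$.

Our first lemma adapts the van Trees inequality [8], which is the case $\lambda=0$.

**Lemma 2.1** *For each $0<\gamma<1$ there is $C_\gamma<\infty$ such that, for all $N$, $k\ge1$ and $0\le\lambda<1/k$,*
$$R_N(k)\ge(1-\gamma)\frac{(1-k\lambda)^2}{N\mathcal I(\lambda)+C_\gamma}.$$

**Proof:** Approximating $\sqrt\pi$ from below gives a smooth density $\tilde\pi$, compactly supported in $(0,1)$, with $\pi\ge(1-\gamma)\tilde\pi$ and $C_\gamma=\int\tilde\pi'^2/\tilde\pi<\infty$. At the cost of the factor $1-\gamma$, let $X$ have density $\tilde\pi$.

Take a bounded $f\in\mathcal F_k$, so that $\sum_j|\partial_jf|\le k$ almost everywhere. Take $h$ admissible for $\mathcal I(\lambda)$ and put $v=(h\circ F)/q$, so that $|v-1|\le\lambda$. Integration by parts in $z_j$ and in $x$ gives
$$E[(f(Y)-X)\,h'(F(Z_j))]=-E[v(Z_j)\partial_jf(Y)],$$
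$$E[(f(Y)-X)\,(\tilde\pi'/\tilde\pi)(X)]=1-E\sum_j\partial_jf(Y).$$
Hence $S=(\tilde\pi'/\tilde\pi)(X)-\sum_jh'(F(Z_j))$ satisfies
$$E[(f(Y)-X)S]=1+E\sum_j(v(Z_j)-1)\partial_jf(Y)\ge1-k\lambda.$$
The terms of $S$ are independent and centered, so $ES^2=C_\gamma+N\|h\|^2$. The Cauchy-Schwarz inequality completes the proof. □

We next describe the errors near the jump. Consider the densities $p^-(z)=q(-z)/u_0$ and $p^+(z)=q(z)/(1-u_0)$ on $(0,\infty)$. Let $p$ be either one, and put $H(z)=-\log\int_z^\infty p$. If $\xi=(\xi_1,\xi_2,\dots)$ are independent standard exponentials, then by Rényi's representation [15],
$$T_i=H^{-1}\Big(\sum_{l\le i}\frac{\xi_l}{n-l+1}\Big),\qquad 1\le i\le n,$$
is an ordered $n$-sample from $p$. We denote it by $T^\pm(n,\xi)$ and set $T_0=0$. Up to order, the sensor errors can therefore be generated as
$$-T^-(K,\xi)\quad\text{together with}\quad T^+(N-K,\zeta). \tag{2.2}$$
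Here $K$ is binomial $(N,u_0)$, $\zeta$ is a copy of $\xi$, and $X,K,\xi,\zeta$ are independent.

Put $L=N^{2/3}$. Let $\mathcal E$ be the event that $|K-Nu_0|\le L/2$ and that $\sum_{l\le3L}\xi_l$ and $\sum_{l\le3L}\zeta_l$ are both at most $6L$. Its complement has probability at most $Ce^{-cN^{1/3}}$.

**Lemma 2.2** *(i) Suppose $|n^--Nu_0|\le L$ and $|n^+-N(1-u_0)|\le L$. On $\mathcal E$, uniformly in $i\le3L$, the samples $T^-(n^-,\xi)$ and $T^+(n^+,\zeta)$ satisfy*
$$N(T_i^--T_{i-1}^-)=a\xi_i\big(1+O(N^{-1/3})\big),\qquad N(T_i^+-T_{i-1}^+)=b\zeta_i\big(1+O(N^{-1/3})\big).$$

*(ii) For $T=T^\pm(n,\xi)$ and $M\le n$, put $\theta T=(T_{M+i}-T_M)_{1\le i\le n-M}$. The conditional law of $\theta T$ given $\xi_1,\dots,\xi_M$ has expected total variation distance at most $CM/\sqrt n$ from the law of an ordered $(n-M)$-sample from $p^\pm$.*

**Proof:** In (i), the arguments of $H^{-1}$ are $O(N^{-1/3})$. By (c), $(H^{-1})'(x)=(1+O(x))/p(0+)$ near $0$, and the claim follows.

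In (ii), conditionally, $\theta T$ is an ordered sample from the density $p_t$ proportional to $p(\cdot+t)$, where $t=T_M$. By (b), $\sqrt p$ has a square integrable derivative on $(0,\infty)$. Thus $\|\sqrt{p(\cdot+t)}-\sqrt p\|_2\le Ct$, and normalization at most doubles this distance. It follows that
$$\|\sqrt{p_t}-\sqrt p\|_2\le C\min(t,1)\le C\int_0^tp.$$
The total variation distance between the product laws is at most $\sqrt n$ times this quantity. Finally, $E\int_0^{T_M}p=M/(n+1)$. □

For $0<\eta<1$ define
$$A(\zeta)=2\eta\sup_{i\ge0}\sum_{l\le i}(\zeta_l-1-\eta),\qquad B(\xi)=2\eta\sup_{i\ge0}\sum_{l\le i}(1-\eta-\xi_l).$$
Part (i) of the next lemma is an instance of Kingman's heavy traffic limit [13].

**Lemma 2.3** *Let $N\to\infty$ and $\eta\to0$, with $\eta\ge N^{-1/4}$.*

*(i) $A(\zeta)$ and $B(\xi)$ converge in law, with all moments, to standard exponentials.*

*(ii) Form $\tilde A$ and $\tilde B$ by multiplying each $\zeta_l$ and $\xi_l$ by a factor within $CN^{-1/3}$ of $1$, and stopping each supremum at an index that is at least $L/3$. The factors and indices may be random. Then $\tilde A-A(\zeta)\to0$ and $\tilde B-B(\xi)\to0$ in $L^2$.*

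**Proof:** Let $S_i$ be either walk. The equation $Ee^{\omega S_1}=1$ reads $e^{-\omega(1+\eta)}=1-\omega$ in the first case and $e^{\omega(1-\eta)}=1+\omega$ in the second. In both cases its positive root satisfies $\omega\sim2\eta$. The overshoot above a level is standard exponential in the first case and at most $1$ in the second. Optional stopping of $e^{\omega S_i}$ gives $P(\sup_iS_i>x)=(1+o(1))e^{-\omega x}$ uniformly in $x\ge0$. This proves (i).

For (ii), replace all the factors by one or the other extreme value $1\pm CN^{-1/3}$. This gives an upper walk and a lower walk. Since $N^{-1/3}=o(\eta)$, each is $1+o(1)$ times a walk of the original type with parameter $\eta(1+o(1))$.

Let $\overline A$ be $2\eta$ times the supremum of the upper walk, and let $\underline A$ be $2\eta$ times the maximum of the lower walk over $i\le L/3$. Both $A(\zeta)$ and $\tilde A$ lie in $[\underline A,\overline A]$. By Chernoff's bound, the lower walk is positive at some $i>L/3$ with probability at most $\sum_{i>L/3}e^{-c\eta^2i}\to0$. By (i), both $E\overline A^2$ and $E\underline A^2$ therefore tend to $2$. Since $\underline A\geq0$, we get $E(\overline A-\underline A)^2\le E\overline A^2-E\underline A^2\to0$. The same argument applies to $B$. □

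The last lemma supplies the test functions for the sharp lower bound. On functions of $(x,y)$, let $\mathcal L_1=\partial_x^2-\partial_x$ and $\mathcal L_2=\partial_y^2-\partial_y$.

**Lemma 2.4** *There are nonnegative $\phi_n\in C_c^\infty((0,\infty)^2)$ such that $(\mathcal L_1-\mathcal L_2)\phi_n\to y-x$ in $L^2((0,\infty)^2,e^{-x-y}dx\,dy)$.*

**Proof:** Put $s=x+y$ and $d=y-x$, so that the quadrant is $\{s>|d|\}$. For $\phi=e^{s/2}G$,
$$(\mathcal L_1-\mathcal L_2)\phi=e^{s/2}(G_{xx}-G_{yy})=-4e^{s/2}G_{sd}.$$
We must therefore approximate $d\,e^{-s/2}1_{\{s>|d|\}}$ by $-4G_{sd}$ in unweighted $L^2$. The corresponding wave equation has the nonnegative solution
$$G=\frac18\int_{|d|}^s(\sigma^2-d^2)e^{-\sigma/2}\,d\sigma\quad\text{for }s>|d|,\qquad G=0\quad\text{elsewhere}.$$
Indeed, $G$ is $C^1$ on the plane, and in the quadrant $G_d=-\frac d2(e^{-|d|/2}-e^{-s/2})$. This vanishes on the boundary, so $-4G_{sd}=d\,e^{-s/2}1_{\{s>|d|\}}$ as distributions on the plane.

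Let $0\le\chi\le1$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then $\chi(s/n)G$ has compact support, and
$$(\chi(s/n)G)_{sd}=\chi(s/n)G_{sd}+n^{-1}\chi'(s/n)G_d.$$
The first term tends to $G_{sd}$ in $L^2$. The second has squared norm $O(1/n)$, because $|G_d|\le|d|e^{-|d|/2}$. Finally, convolve with a sufficiently narrow nonnegative mollifier supported in the open quadrant. □

## 3 Lipschitz Fusers

We begin with the simpler case of fixed $k$ at the scale $1/N$. Here $q$ may or may not have a jump.

**Theorem 3.1** *Under (a)-(c), for every fixed $k\ge1$,*
$$\lim_{N\to\infty}NR_N(k)=V(k):=\sup_{0\le\lambda<1/k}\frac{(1-k\lambda)^2}{\mathcal I(\lambda)}<\infty.$$

**Proof:** Lemma 2.1 gives the lower bound. For the upper bound, take finitely many points $u_l\in(0,1)\setminus\{u_0\}$ and weights with $\sum w_l=1$ and $\sum|w_l|\le k$. Let $f_w\in\mathcal F_k$ be the rule
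$$\sum_lw_l\big(y_{[\lceil Nu_l\rceil]}-F^{-1}(u_l)\big),$$
clipped to $[0,1]$. The joint central limit theorem for sample quantiles gives
$$\limsup_N NI(f_w)\le\sum_{l,m}\frac{w_lw_m\Gamma(u_l,u_m)}{J(u_l)J(u_m)},\qquad\Gamma(u,u')=\min(u,u')-uu'. \tag{3.1}$$
The passage to second moments is valid because uniform order statistics have subgaussian tails at scale $N^{-1/2}$ and $F^{-1}$ is $C^1$ near each $u_l$. Clipping controls the remaining event, whose probability is exponentially small.

Since $\Gamma$ is the reproducing kernel of $\mathcal H$, the right side of (3.1) is the squared norm of $\sum_lw_l\Gamma(u_l,\cdot)/J(u_l)$. These elements form a convex set. Let $\sigma$ be its distance from $0$. It suffices to show $\sigma^2\le V(k)$, and we may assume $\sigma>0$.

Let $h$ be the unit vector toward the nearest point of the closure of this set, and put $v=h/J$. Then $\sum w_lv(u_l)\ge\sigma$ for every admissible choice of points and weights. In particular $v\ge\sigma$, and
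$$\tfrac{k+1}2v(u)-\tfrac{k-1}2v(u')\ge\sigma\qquad\text{for all }u,u'.$$
If $k>1$, then $v$ is bounded. Write its infimum and supremum as $\mu(1-\lambda)$ and $\mu(1+\lambda)$. The last inequality gives $\mu(1-k\lambda)\ge\sigma$, while $h/\mu$ shows that $\mathcal I(\lambda)\le\mu^{-2}$. Hence $V(k)\ge\sigma^2$.

If $k=1$, choose a multiple $h_1$ of (2.1) with $h_1\ge\sigma J$. Let $\chi_n$ be $0$ within $1/n$ of the endpoints, $1$ beyond distance $2/n$ from them, and linear in between. Every $\varphi\in\mathcal H$ is $o(\sqrt{u(1-u)})$ at the endpoints, so $\chi_n\varphi\to\varphi$ in $\mathcal H$. The functions $h_1+\chi_n(h-h_1)$ therefore converge to $h$. Their ratios to $J$ are bounded and at least $\sigma$, so the preceding computation applies to them and again gives $V(1)\ge\sigma^2$. □

For continuous $q$, $1/V(1)$ is the least energy of a majorant of $J$, which is the quantity found for convex M-estimators in [6].

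When $q$ has a jump, $V(k)=0$ exactly for $k\ge k_c$, and a finer analysis is needed. For $k>k_c$, put
$$\eta=\frac{k-k_c}{kk_c-1},\qquad\kappa=\frac{(a-b)(kk_c-1)}4,\qquad\alpha=a(1-\eta),\qquad\beta=b(1+\eta).$$
Direct substitution gives
$$\tfrac{k-1}2a=\kappa(1+\eta),\qquad\tfrac{k+1}2b=\kappa(1-\eta),\qquad(k-1)\alpha=(k+1)\beta. \tag{3.2}$$
Define the fuser $f^\circ$ by clipping to $[0,1]$ the function
$$\tfrac{k+1}2\Phi_\beta(y)-\tfrac{k-1}2\Phi_\alpha(y),\qquad\text{where }\ \Phi_s(y)=\max_{|j-Nu_0|\le L}\Big(y_{[j]}-\frac{sj}N\Big). \tag{3.3}$$
Each $\Phi_s$ lies in $\mathcal F_1$, so $f^\circ\in\mathcal F_k$.

**Theorem 3.2** *Assume (a)-(c) and $q_-\ne q_+$. Let $k=k_N$ satisfy $k\to k_c$ and $N^{1/4}(k-k_c)\to+\infty$. Then*
$$R_N(k)\sim I(f^\circ)\sim\frac{(k_c^2-1)^2}{2(q_+-q_-)^2\,(k-k_c)^2N^2}.$$

**Proof:** We have $\eta\sim(k-k_c)/(k_c^2-1)$ and $\kappa\to1/(q_+-q_-)$. Define the normalized error of a rule $f$ by
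$$e_N=\frac{2\eta N}\kappa\,(f(Y)-X).$$
We must show that $Ee_N^2\to2$ for $f^\circ$, and that $\liminf Ee_N^2\ge2$ for every sequence of rules in $\mathcal F_k$.

Fix $b<b'<a'<a$. For large $N$ we have $\beta<b'$ and $\alpha>a'$. Also, the scaled spacings in Lemma 2.2(i) are then at least $a'\xi_i$ on the negative side and at most $b'\zeta_i$ on the positive side.

*Step 1: the error of $f^\circ$.* Use the representation (2.2). Because of clipping, the complement of $\mathcal E$ is negligible. On $\mathcal E$,
$$N(\Phi_s(Y)-X)+sK=\max\Big\{\max_{1\le i\le\Lambda^+}(NT_i^+-si),\ \max_{1\le i\le\Lambda^-}\big(s(i-1)-NT_i^-\big)\Big\},$$
where $L/3\le\Lambda^\pm\le2L$.

For $s=\beta$, the second inner maximum is at most $\sup_i\sum_{l\le i}(b'-a'\xi_l)$. For $s=\alpha$, the first is at most $\sup_i\sum_{l\le i}(b'\zeta_l-a')$. These walks have fixed negative drifts, so both suprema are in $L^2$. Admitting $i=0$ and replacing $i-1$ by $i$ changes the maxima by at most $C(1+\xi_1)$.

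By Lemmas 2.2(i) and 2.3(ii), the displayed quantity is thus $\frac b{2\eta}(A(\zeta)+o(1))$ for $s=\beta$, and $\frac a{2\eta}(B(\xi)+o(1))$ for $s=\alpha$, with remainders in $L^2$. By (3.2), the terms in $K$ cancel in (3.3), and
$$e_N=A(\zeta)-B(\xi)+o(1)\quad\text{in }L^2.$$
Lemma 2.3(i) and independence give $Ee_N^2\to2$.

*Step 2: a coupling.* Consider any rules $f\in\mathcal F_k$, which we may take to be symmetric. Pass to a subsequence along which $Ee_N^2$ converges to a finite limit $\rho$. We must show $\rho\ge2$.

Call an input together with its $N$ sorted errors a *configuration*. If its negative and positive errors are $-T^-$ and $T^+$, define
$$A_N=2\eta\max_{0\le i\le L}\Big(\frac{NT_i^+}b-(1+\eta)i\Big),\qquad B_N=2\eta\max_{0\le i\le L}\Big((1-\eta)i-\frac{NT_i^-}a\Big).$$
Here and below, quantities are defined arbitrarily on the negligible event that a sample is too short. Along a further subsequence, $(e_N,A_N,B_N)$ converges in law to some $(e,A,B)$. Call the limit law $\nu$. Then $Ee^2\le\rho$, and $A,B$ are independent standard exponentials by Lemma 2.3.

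Fix $t>0$ and put $M=\lfloor t/(2\eta^2)\rfloor$, so that $M\to\infty$ and $M=o(\sqrt N)$. From now on let $T^-=T^-(K+M,\xi)$ and $T^+=T^+(N-K,\zeta)$, and put
$$\delta=\tfrac12(T_M^-+T_M^+),\qquad D=\tfrac12(T_M^--T_M^+).$$
We form two configurations:

- The first has input $X$ and errors $-\theta T^-$ and $T^+$.
- The second has input $X'=X+\delta$ and errors $-T^-$ and $\theta T^+$.

Quantities belonging to the second are primed.

By Lemma 2.2(ii), up to $o(1)$ in total variation, the first configuration has the true law and is independent of $\xi_1,\dots,\xi_M$. Up to $o(1)$, the second also has the true law and is independent of $\zeta_1,\dots,\zeta_M$. This follows from three replacements:

1. Replacing $X'$ by $X$ costs at most $E\|\pi(\cdot-\delta)-\pi\|_1\to0$, since $X$ is independent of all the errors.
2. Replacing $\theta T^+$ by a fresh sample costs $o(1)$, by Lemma 2.2(ii).
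3. Replacing $K+M$ by $K$ costs $O(M/\sqrt N)$, since the binomial law is unimodal with largest atom $O(N^{-1/2})$.

*Step 3: the Lipschitz constraint.* The displacement $Y'_{[j]}-Y_{[j]}$ equals $-D$ for $j\le K$ and $D$ for $j>K+M$. For $j=K+i$ with $1\le i\le M$, it equals $d_i=\delta-T^-_{M+1-i}-T_i^+$. We have
$$d_i-D=(T_M^+-T_i^+)-T^-_{M+1-i},$$
$$-d_i-D=T_i^+-(T_M^--T^-_{M+1-i}),$$
$$-D-D=T_M^+-T_M^-.$$
In each line, pair the spacings of $T^+$ with those of $T^-$. On $\mathcal E$, $N$ times the right side is then at most $b'\zeta_1$ plus a partial sum of a random walk, with one walk for each line. The steps of these walks are distributed as $b'\zeta_1-a'\xi_1$ and have negative mean. Their maxima are therefore bounded in probability, uniformly in $M$. Hence
$$\max_j|Y'_{[j]}-Y_{[j]}|\le D+O_P(1/N).$$
Since $f$ is symmetric and lies in $\mathcal F_k$,
$$(f(Y')-X')-(f(Y)-X)\le kD-\delta+O_P(1/N)=\tfrac{k-1}2T_M^--\tfrac{k+1}2T_M^++O_P(1/N).$$
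Apply Lemma 2.2(i) and (3.2), noting that $\eta MN^{-1/3}\to0$. This gives
$$e_N'-e_N\le2\eta\sum_{l\le M}\big((1+\eta)\xi_l-(1-\eta)\zeta_l\big)+o_P(1)=-W_N^+(t)-W_N^-(t)+o_P(1), \tag{3.4}$$
where
$$W_N^+(s)=2\eta\sum_{l\le s/(2\eta^2)}(\zeta_l-1-\eta),\qquad W_N^-(s)=2\eta\sum_{l\le s/(2\eta^2)}(1-\eta-\xi_l).$$

By Donsker's theorem, these processes converge on $[0,t]$ to Brownian motions $W^\pm$ with drift $-1$ and variance parameter $2$. Let $\theta$ also denote the deletion of the first $M$ terms of a sequence. By Lemmas 2.2(i) and 2.3(ii),
$$(A_N,B_N,A_N',B_N')=\big(A(\zeta),B(\theta\xi),A(\theta\zeta),B(\xi)\big)+o_P(1).$$

Take a joint subsequential limit of all these variables. By Step 2, both $(e,A,B)$ and $(e',A',B')$ have law $\nu$. The first triple is independent of $W^-$, and the second is independent of $W^+$. Using (3.4), and splitting the suprema in $A(\zeta)$ and $B(\xi)$ at index $M$, we obtain almost surely
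$$e'-e\le-W^+(t)-W^-(t), \tag{3.5}$$
$$A=\max\Big\{\sup_{s\le t}W^+(s),\ A'+W^+(t)\Big\},\qquad B'=\max\Big\{\sup_{s\le t}W^-(s),\ B+W^-(t)\Big\}. \tag{3.6}$$

*Step 4: the lower bound.* Put $r=e-(A-B)$ and $r'=e'-(A'-B')$. Take a nonnegative $\phi\in C_c^\infty((0,\infty)^2)$, and choose $\tau>0$ such that its support lies in $(\tau,\infty)^2$. Let $\mathcal G_t$ be the event that $|W^+|$ and $|W^-|$ stay below $\tau$ on $[0,t]$.

On $\mathcal G_t$, each maximum in (3.6) either equals its second entry or has both entries below $\tau$. Consequently,
$$\phi(A'+W^+(t),B')=\phi(A,B')=\phi(A,B+W^-(t)).$$
If this common value is positive, then $A-A'=W^+(t)$ and $B'-B=W^-(t)$, so (3.5) says $r'\le r$. Therefore
$$E[r'\phi(A'+W^+(t),B')]-E[r\,\phi(A,B+W^-(t))]\le2\|\phi\|_\infty\|r\|_2\,P(\mathcal G_t^c)^{1/2}.$$

As $t\to0$, the right side is $o(t)$. The generator of $W^\pm$ is $\partial^2-\partial$. By the two independence properties, the left side is therefore
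$$t\,E_\nu[r\,(\mathcal L_1-\mathcal L_2)\phi(A,B)]+O(t^2).$$
Since $\nu$ does not depend on $t$, we conclude that $E_\nu[r\,(\mathcal L_1-\mathcal L_2)\phi(A,B)]\le0$. Lemma 2.4 now gives $E_\nu[r(A-B)]\ge0$. Finally,
$$\rho\ge Ee^2=Er^2+2E[r(A-B)]+E(A-B)^2\ge2.\qquad\square$$

Relations (3.5) and (3.6) resemble the monotone follower problem of stochastic control [12]. Here the two reflected motions run in opposite directions of time. This is why their generators are subtracted and a wave equation appears.

We can now describe the whole transition.

**Theorem 3.3** *Assume (a)-(c) and $q_-\neq q_+$. For all sufficiently large $N$ and all $k\ge1$, with $\Delta=k-k_c$,*
$$R_N(k)\asymp\begin{cases}\Delta^2/N,&\Delta\le-N^{-1/4},\\[2pt] N^{-3/2},&|\Delta|\le N^{-1/4},\\[2pt] \big(N\min(\Delta,1)\big)^{-2},&\Delta\ge N^{-1/4}.\end{cases}$$
*The implied constants depend only on $q$ and $\pi$. Also $I(g)\asymp N^{-2}$.*

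**Proof:** There are $C_0\ge1$ and $\Delta_0\in(0,1)$ such that $R_N(k)$ is within a factor $2$ of the right side of (1.1) whenever $C_0N^{-1/4}\le\Delta\le\Delta_0$. Otherwise, exceptions with $C_0=n$ and $\Delta_0=1/n$ would form a sequence contradicting Theorem 3.2. This settles that range.

Let $k_1=k_c+C_0N^{-1/4}$ and $1\le k\le k_1$. Theorem 3.1 gives $R_N(1)\le C/N$, so by convexity
$$\sqrt{R_N(k)}\le\frac{k_1-k}{k_1-1}\sqrt{R_N(1)}+\sqrt{R_N(k_1)}\le C(k_1-k)N^{-1/2}+CN^{-3/4}.$$
In the other direction, $R_N(k)\ge R_N(k_1)\ge cN^{-3/2}$. If $k<k_c$, Lemma 2.1 with $\lambda=1/k_c$ also gives $R_N(k)\ge c\Delta^2/N$. These bounds settle all $k\le k_1$.

For $\Delta\ge\Delta_0$, we have $I(g)\le R_N(k)\le R_N(k_c+\Delta_0)\le CN^{-2}$. It remains to recall why $I(g)\ge cN^{-2}$. Since $q$ has bounded variation, the laws of $Y$ under inputs $x$ and $x+d$ are within $CNd$ in total variation. Choose $d=c/N$ so that this is at most $1/2$. The mean square errors of any rule at these two inputs then sum to at least $d^2/4$. Integrate against $\min(\pi(x),\pi(x+d))$, whose total mass tends to $1$. □

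In particular, for fixed $k\geq1$ the ratio $\epsilon^*/I(g)$ has order $N$ below $k_c$, has order $\sqrt N$ at $k_c$, and is bounded above $k_c$. The hypothesis $g\in\mathcal F_k$ of [14] thus fails for all large $N$ if $k\le k_c$.

The constant on the lower side of the window is also exact.

**Corollary 3.1** *Assume (a)-(c) and $q_-\ne q_+$. If $k\to k_c$ and $N^{1/4}(k_c-k)\to+\infty$, then*
$$R_N(k)\sim\frac{(k_c-k)^2}{k_c^2\,\mathcal I(1/k_c)\,N}.$$

**Proof:** The lower bound is Lemma 2.1 with $\lambda=1/k_c$. For the upper bound, fix $1<k_0<k_c$. Convexity and Theorem 3.3 give
$$\sqrt{R_N(k)}\le\frac{k_c-k}{k_c-k_0}\sqrt{R_N(k_0)}+CN^{-3/4},$$
and the last term is $o((k_c-k)N^{-1/2})$. Only $\lambda\in[1/k_c,1/k_0)$ contributes to $V(k_0)$, so $V(k_0)\le(1-k_0/k_c)^2/\mathcal I(1/k_0)$. Apply Theorem 3.1, let $k_0\uparrow k_c$, and use the right continuity of $\mathcal I$. □

Without a jump, the Lipschitz constraint affects only the leading constant. The threshold below is the total absolute weight of the efficient combination of order statistics in [3], so its sufficiency is essentially classical. The corollary shows that no other rule can lower it.

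**Corollary 3.2** *Assume (a)-(c), and let $q$ be $C^2$ on the interval where it is positive. Put $\mathcal I_0=\int q'^2/q$, and suppose that*
$$k^*=\frac1{\mathcal I_0}\int|(\log q)''|\,q<\infty.$$
*Then $R_N(k)/I(g)\to\mathcal I_0V(k)$ for each $k\ge1$. This limit equals $1$ if and only if $k\ge k^*$.*

**Proof:** Here $J\in\mathcal H$ and $\|J\|^2=\mathcal I_0$. Thus $V(k)\ge1/\mathcal I_0$, with equality exactly when
$$\|J+\varphi\|\ge\|J\|\,(1-k\|\varphi/J\|_\infty)$$
for all $\varphi\in\mathcal H$ with $\varphi/J$ bounded. By convexity of the norm, this is equivalent to the first-order condition $-\langle J,\varphi\rangle\le k\,\mathcal I_0\|\varphi/J\|_\infty$.

Using the cutoffs $\chi_n$ from the proof of Theorem 3.1, we may restrict to compactly supported $\varphi$. For these, $-\langle J,\varphi\rangle=\int J''\varphi$. The condition is therefore $\int J|J''|\le k\,\mathcal I_0$, which becomes $k^*\le k$ on substituting $u=F(z)$.

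Taking $k$ large now gives $\limsup NI(g)\le1/\mathcal I_0$. Lemma 2.1 with $\lambda=0$ and $k\to\infty$ gives the matching lower bound. □

Table 1 summarizes the case of a jump. The rule $f^\circ$ depends on $q$ only through $q_-$, $q_+$ and $u_0$. It can be evaluated in $O(N)$ time, by selecting and then sorting the $O(N^{2/3})$ readings that occur in (3.3).

| fixed constant | order of $R_N(k)$ | fuser attaining this order |
|---|---|---|
| $1\le k<k_c$ | $N^{-1}$ | combination of sample quantiles |
| $k=k_c$ | $N^{-3/2}$ | $f^\circ$ for $k_c+C_0N^{-1/4}$, mixed with a sample quantile |
| $k>k_c$ | $N^{-2}$ | $f^\circ$ for $\min(k,k_c+\Delta_0)$ |

Table 1: Least error of Lipschitz fusers when the error density has one jump.

## 4 Examples

We illustrate the results with three sensor models. All values are computed from the formulas above.

**Example 1:** *Two-Sided Exponential Errors:* Let $q(z)=e^z/2$ for $z<0$ and $q(z)=e^{-2z}$ for $z>0$. Then $u_0=1/2$, $a=2$, $b=1$ and $k_c=3$. The function (2.1) is a tent of height $2/3$ and energy $16/9$, so $V(k)\ge(3-k)^2/16$ for $1\le k<3$. By (3.1), this value is approached by placing weight $(k+1)/2$ just above the median and weight $-(k-1)/2$ just below it. Hence
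$$R_N(k)\sim\frac{(3-k)^2}{16N}\quad\text{for fixed }1\le k<3,\qquad R_N(3)\asymp N^{-3/2},$$
$$R_N(k)\sim\frac{128}{(k-3)^2N^2}\quad\text{for }N^{-1/4}\ll k-3\ll1.\qquad\square$$

**Example 2:** *Range Sensors with Early Echoes:* With probability $1-w$, let the error be centered Gaussian with standard deviation $\sigma$. With probability $w\in(0,1)$, let the reading fall short by an exponential amount with mean $\tau$. Conditions (a)-(c) hold, and
$$k_c=1+\frac{2(1-w)\tau}{w\sigma\sqrt{2\pi}}.$$
For $w=0.1$ and $\tau=\sigma$, this is about $8.18$. The early echoes allow an unconstrained fuser to reach square error of order $N^{-2}$. The rarer they are, the more sensitive a fuser must be to attain that order. □

**Example 3:** *Cauchy Errors:* Here there is no jump. For the standard Cauchy density, $J(u)=\sin^2(\pi u)/\pi$, $\mathcal I_0=1/2$ and $\int J|J''|=2/\pi$. By Corollary 3.2, the best rule in $\mathcal F_k$ is asymptotically as accurate as $g$ exactly when $k\ge4/\pi$. □

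## 5 Conclusions

For replicated sensors with independent additive errors satisfying (a)-(c), we have determined the cost of requiring a fuser to be Lipschitz in the maximum norm. A jump in the error density produces a threshold that depends only on the ratio of the two density values. At the threshold the least square error has order $N^{-3/2}$. Just above the critical window, a difference of two maxima is asymptotically optimal among all Lipschitz rules.

Three questions remain. First, inside the window and for fixed $k>k_c$, we have found the order of the error but not its constant. Second, we do not know how many training examples are needed to attain (1.1) when $q$ is unknown. Third, it would be useful to identify the analogue of $k_c$ for dependent or vector-valued sensors.
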